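# Surrogate density estimation and the Morse–Sard threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rates for density estimates built from a surrogate model are usually derived from two smoothness assumptions, one on the model and one on the output density. We ask whether the second is needed. Let the model be a $C^k$ map from $[0,1]^d$ to $\mathbb R^q$ with $k\ge2$, let the input density be smooth, and let the output density be merely bounded. We show that uniformly $L_1$-consistent estimation is possible if and only if $k\ge d-q+1$, which is the hypothesis of the Morse–Sard theorem. Above this threshold an error $\delta$ in the model costs $\delta^{1-(d-q+1)/k}$ in the density, and the exponent is sharp. In this range we determine the minimax risk up to constants, as a function of the numbers of real and computer experiments, the noise level and the accuracy of the simulation model. At the threshold the rate is at best logarithmic.

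**MSC2020 subject classifications:** Primary 62G07; secondary 62C20, 58K05.

**Keywords and phrases:** Density estimation, imperfect models, $L_1$ error, minimax rate, Morse–Sard theorem, surrogate models.

**Contents**

1. Introduction
2. A piecewise polynomial improved surrogate model
3. Main results
4. Application to smoothing spline surrogates
5. Proofs

## 1. Introduction

When the inputs of a technical system are random, the uncertainty of its output is described by a probability density. Experiments with the system are expensive, and a simulation model is both slow and imperfect. One therefore fits a cheap surrogate, feeds it with many random inputs, and estimates the density from the results. The quality of this procedure depends on how an error in the surrogate turns into an error in the density.

Estimates of this type were analyzed by Devroye, Felber and Kohler (2013) and Bott, Felber and Kohler (2015). Kohler and Krzyżak (2021) improve the surrogate by smoothing its residuals on real data. They assume that the model has $k>d/2$ derivatives and that the output density is Hölder continuous of order $r\le1$. A surrogate error $\delta$ then gives an $L_1$ error of order $\delta^{r/(r+1)}$.

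Smoothness of a model can often be read off from the underlying equations. Smoothness of the output density is much harder to justify, since it depends on the critical points of the model. For ordinary samples some such assumption is unavoidable, because bounded densities cannot be estimated at any uniform rate (Devroye (1983)).

Another line of work imposes nondegeneracy of the model instead. Ditkowski, Fibich and Sagiv (2020) obtain the rate $n^{-(k-1)/d}$ from $n$ evaluations on a grid when the gradient is bounded away from zero. Kosov and Zhukova (2026a) bound the total variation distance between the laws of two Sobolev maps under small-ball conditions on their Malliavin determinants. For polynomial maps, Kosov and Zhukova (2026b) prove fractional smoothness of the density, of an order which tends to zero as the degree grows.

In this article we ask what can be done when the output density is only known to be bounded and nothing is assumed about the gradient. We are not aware of an earlier treatment of this question.

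The setting is as follows. The input $X$ has a known density $p$ on $I=[0,1]^d$. The system is described by $m^*:I\to\mathbb R^q$ and the simulation model by $m:I\to\mathbb R^q$, where $1\le q\le d$. We observe
$$
(X_1,Y_1),\dots,(X_n,Y_n),\quad (X_{n+1},m(X_{n+1})),\dots,(X_{n+L},m(X_{n+L})), \tag{1.1}
$$
where $L\ge n\ge1$, $Y_i=m^*(X_i)+\sigma\xi_i$, $\sigma\ge0$, and the $\xi_i$ are independent standard normal vectors. We consider two designs. In the *random design* the $X_i$ are independent copies of $X$, independent of the errors. In the *chosen design* the statistician selects them, possibly sequentially and with randomization. Further copies of $X$ are free. The goal is to estimate the density $g$ of $m^*(X)$.

The answer is governed by
$$
\kappa=d-q+1\qquad\text{and}\qquad\theta=1-\frac{\kappa}{k}.
$$
The theorem of Morse and Sard (Sard (1942)) says that the critical values of a $C^k$ map form a null set if $k\ge\kappa$. We show that the same condition decides whether $g$ can be estimated uniformly well. For $k>\kappa$ a bounded density automatically has smoothness $\theta$ in $L_1$, and a surrogate error $\delta$ costs $\delta^\theta$. For scalar outputs and $k>2d$ this is smaller than $\delta^{r/(r+1)}$ for every $r\le1$.

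The proofs use several known ideas. Replacing a smooth map by polynomials on small cubes is the basis of the quantitative Sard theorem of Yomdin (1983). Basu et al. (2021) used o-minimality to bound the oscillation of volumes of semialgebraic sets, and we apply this device to the Hahn decomposition of a difference of two image measures. Our lower bound is a quantitative version, with bounded output density, of the Cantor set counterexamples of Whitney (1935) and Grinberg (1985).

We use the following notation. Throughout, $k\ge2$ is an integer, $|\cdot|$ is the maximum norm and $\lambda$ is Lebesgue measure. The norm $\|f\|_{C^k}$ is the largest supremum norm of a partial derivative of order at most $k$. The law of $Z$ is $\mathbf P_Z$, and $\|\nu\|$ is the total variation norm, which is the $L_1$ norm for densities. The space of real polynomials on $\mathbb R^d$ of degree less than $k$ is $V$, and $D=\dim V$. The partition of $I$ into dyadic cubes of side $2^{-j}$ is $\mathcal D_j$, and $\mathcal P_j$ is the set of maps which agree with an element of $V^q$ on each of these cubes. The constants $c_0,c_1,\dots,M_0$, and those hidden in $\lesssim$ and $\asymp$, are positive and depend only on $d$ and $k$.

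Section 2 defines the estimate and Section 3 states the results. Section 4 applies them to the surrogate of Kohler and Krzyżak (2021). The proofs are in Section 5.

## 2. A piecewise polynomial improved surrogate model

We keep the two steps of Kohler and Krzyżak (2021): fit the simulation model, then fit the residuals. Since $p$ may be small or zero on parts of $I$, we use a smoother which also reports where it can be trusted.

Fix a basis of $V$. For a set $S$ of $D$ points, let $\det S$ be the absolute value of the determinant of this basis evaluated on $S$. For points drawn from a density, $\det S>0$ almost surely. Let $\ell_{S,z}\in V$, $z\in S$, be the Lagrange polynomials. By Cramer's rule,
$$
|\ell_{S,z}(x)|=\frac{\det(S\text{ with }z\text{ replaced by }x)}{\det S}. \tag{2.1}
$$

Given points $z$ with responses $y_z$, and integers $l\ge0$ and $R\ge1$, we define the *$(l,R)$-fit*. In each $B\in\mathcal D_l$ containing at least $RD$ points, select disjoint sets $S_1,\dots,S_R$ of $D$ points one after another, each maximizing $\det$ among the points of $B$ that remain. Ties are broken lexicographically. On $B$ the fit is
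$$
\frac1R\sum_{i=1}^R\sum_{z\in S_i}y_z\,\ell_{S_i,z}(x). \tag{2.2}
$$
A point $x\in B$ is *trusted* if all the numbers $|\ell_{S_i,z}(x)|$ are at most one. On the other cubes the fit is zero and no point is trusted.

In the chosen design we take, for each $B$, a set $S$ maximizing $\det$ over the closure of $B$, and observe it $R$ times. This uses $DR2^{ld}$ observations, and by (2.1) every point of $I$ is trusted.

The estimate depends on integers $j\ge l\ge0$ and $R,N\ge1$, and on a bandwidth $h\in(0,1]$.

1. Let $\hat m_1$ be the $(j,1)$-fit of the simulation data, with trusted set $G_1$.
2. Let $\hat m_2$ be the $(l,R)$-fit of the residuals $Y_i-\hat m_1(X_i)$ for those $i\le n$ with $X_i\in G_1$. Call its trusted set $G_2$. Put $\hat m=\hat m_1+\hat m_2\in\mathcal P_j$.
3. Let $T$ truncate each coordinate at $\pm2$, and let $K$ be the uniform density on $[-1,1]^q$. With new independent copies $X'_1,\dots,X'_N$ of $X$, put
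$$
\hat g(y)=\frac1{Nh^q}\sum_{i=1}^NK\Big(\frac{y-T\hat m(X_i')}{h}\Big). \tag{2.3}
$$

If the simulation model is already accurate enough, step 2 is omitted and $\hat m=\hat m_1$.

## 3. Main results

Let $M\ge1$ and $0<\alpha\le1$. We use the following assumptions.

- **(A1)** $\|p\|_{C^k}\le M$.
- **(A2)** $\|m\|_{C^k}\le1$ and $\|m^*-m\|_{C^k}\le\alpha$.
- **(A3)** $m^*(X)$ has a density $g\le M$.

Assumption (A1) allows $p$ to vanish. In (A2), $\alpha$ measures the imperfection of the simulation model. Assumption (A3) takes the place of Hölder continuity of $g$. The minimax risk is
$$
\mathcal R=\inf_{\hat g}\ \sup_{(p,m,m^*)}\ \mathbf E\int|\hat g(y)-g(y)|\,dy,
$$
where the supremum is over (A1)–(A3). The estimate may use $p$, and in the chosen design the infimum includes the design.

**Theorem 1.** *Let $k>\kappa$ and $M\ge M_0$. Put $a=\theta+d/k$ for the random design and $a=d/k$ for the chosen design. Put $n_\alpha=n\alpha^{-d/k}$ and*
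$$
\Delta=\max\Big\{L^{-1/a},\ \min\Big\{\alpha,\ \max\Big\{n_\alpha^{-1/a},\ \big(\sigma^2/n_\alpha\big)^{1/(a+2)}\Big\}\Big\}\Big\}.
$$
*Then for all $n,L,\alpha,\sigma$,*
$$
c_1\,\Delta^\theta\le\mathcal R\le c_2\,M\Delta^\theta .
$$

The upper bound is obtained with the estimate (2.3). Its parameters, which depend on $\alpha$ and $\sigma$ but not on $M$, are given in Section 5.3.

**Remark 1.** For scalar outputs and random design, $a=1$. Up to factors depending on $d,k,M$, the risk is then
$$
\Big(\frac1L+\min\Big\{\alpha,\ \frac{\alpha^{d/k}}n+\Big(\frac{\sigma^2\alpha^{d/k}}n\Big)^{1/3}\Big\}\Big)^{1-d/k}.
$$
So a simulation model of accuracy $\alpha$ multiplies the effective number of real experiments by $\alpha^{-d/k}$. The design changes the exponent. For $q=1$, $\sigma=0$, $\alpha=1$ and $L=n$, the rate is $n^{-(k-d)/k}$ with random inputs and $n^{-(k-d)/d}$ with chosen inputs. In particular, for $d\ge2$ the rate of Ditkowski, Fibich and Sagiv (2020) is not attainable under (A1)–(A3).

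The next theorem covers the remaining values of $k$.

**Theorem 2.** *Let $M\ge M_0$. The following holds for both designs.*

*a) If $k<\kappa$, then $\mathcal R\ge c_1$ for all $n,L,\alpha,\sigma$. This remains true if $X$ is uniform on $I$ and $m$ is known.*

*b) If $k=\kappa$, then $\mathcal R\to0$ as $n\to\infty$ for fixed $M$ and $\sigma$, but $\mathcal R\ge c_1(\log(2n_\alpha))^{-\kappa}$.*

Behind Theorem 1 is a deterministic stability property. Let $\Pi_j$ be the orthogonal projection of $L_2(I;\mathbb R^q)$ onto $\mathcal P_j$, extended to integrable maps.

**Theorem 3.** *Let $k>\kappa$ and assume (A1). Let $f:I\to\mathbb R^q$ be a $C^k$ map whose partial derivatives of orders $1,\dots,k$ are bounded by $2$, and suppose that $f(X)$ has a density $g\le M$.*

*a) For every integrable $\tilde f$ and every $j\ge0$,*
$$
\|\mathbf P_{\Pi_j\tilde f(X)}-\mathbf P_{f(X)}\|\lesssim M2^{j\kappa}\Big(2^{-jk}+\int_I|\tilde f-f|\,dx\Big).
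$$

*b) If $\tilde f$ satisfies the same assumptions as $f$, then*
$$
\|\mathbf P_{\tilde f(X)}-\mathbf P_{f(X)}\|\lesssim M\Big(\int_I|\tilde f-f|\,dx\Big)^\theta .
$$

*c) For every $z\in\mathbb R^q$, $\ \int|g(y+z)-g(y)|\,dy\lesssim M|z|^\theta$.*

By c), the density of the noisy output $m^*(X)+\sigma\xi$ is within a multiple of $M\sigma^\theta$ of $g$ in $L_1$.

**Remark 2.** Part b) is sharp. For arbitrarily small $\delta$, Section 5.4 gives an input density and two maps at uniform distance at most $\delta$, with $M=M_0$, whose laws are at distance $\gtrsim\delta^\theta$. It also gives such maps for uniform $X$, with $M\asymp\delta^{-\theta}$ and laws at distance at least one.

**Remark 3.** Unbounded densities can be treated as well. If $g\le M$ is replaced by $\mathbf P\{f(X)\in E\}\le M\lambda(E)^\beta$ for all Borel sets $E$, with $0<\beta\le1$, then b) and c) hold with exponent $\beta\theta$ and constants depending also on $\beta$. One inserts this bound in (5.5) and leaves the rest of the proof unchanged.

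**Remark 4.** The least favorable input densities in Theorem 1 and Theorem 2 b) depend on the parameters of the problem. They are mixtures of two fixed $C^\infty$ densities. For a particular input density the rate may be faster. We do not determine the exact rate for $k=\kappa$.

## 4. Application to smoothing spline surrogates

Theorem 3 a) can be applied to any surrogate. Here we let $q=1$ and estimate the density of the noisy output under Sobolev smoothness, as Kohler and Krzyżak (2021) do.

**Corollary 1.** *Let $q=1$ and $k>d$. Assume (A1), (A3) and $p\ge1/M$. Let $m^*$ be continuous with $|m^*|\le2$, and let its weak derivatives of order $k$ have $L_2(I)$ norm at most $2$. Let $Y=m^*(X)+\xi$ with $\xi$ centered and independent of $X$, and let $g_Y$ be the density of $Y$. Suppose that a surrogate $\tilde m$, independent of $(X,Y)$, satisfies*
$$
\mathbf E|Y-\tilde m(X)|^2\le\delta^2,\qquad 0<\delta\le1.
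$$
*Let $j\ge0$ be minimal with $2^{-jk}\le\delta$. Define $\hat g$ by (2.3) with $\hat m=\Pi_j\tilde m$, $h=\delta$ and $N\ge\delta^{-3}$. Then*
$$
\mathbf E\int|\hat g-g_Y|\,dy\lesssim M^{3/2}\,\delta^{1-d/k}.
$$

*Proof.* Theorem 3 holds for $q=1$ under this Sobolev condition, as shown at the end of Section 5.2. We have $\mathbf E\xi^2+\mathbf E|\tilde m(X)-m^*(X)|^2\le\delta^2$, and hence $\mathbf E\int_I|\tilde m-m^*|\,dx\le\sqrt M\delta$. Theorem 3 a) and (5.7) below give $\mathbf E\int|\hat g-g|\lesssim M^{3/2}\delta^\theta$. Theorem 3 c) gives $\int|g_Y-g|\lesssim M\,\mathbf E|\xi|^\theta\le M\delta^\theta$. ∎

The bounds $2$ are only a normalization. Under the conditions of Corollary 1 of Kohler and Krzyżak (2021), their improved surrogate has error of order $\delta_n=\alpha_n(\log n/n)^{k/(2k+d)}$, where $\alpha_n$ is the accuracy of the simulation model. Their density estimate has rate $\delta_n^{r/(r+1)}$. Under the conditions above, projecting the same surrogate and reducing the bandwidth gives $\delta_n^{1-d/k}$. This is faster whenever $k>(r+1)d$, and it requires no Hölder continuity. The two sets of hypotheses are not nested, since they allow general input distributions and noise depending on $X$.

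Theorem 2 shows that their assumption on the density cannot be weakened to boundedness when $d/2<k<d$. For $k=2$, the order of the classical thin plate spline, the condition $2k>d$ holds for $d=1,2,3$. With bounded densities the rate is polynomial for $d=1$ and at best logarithmic for $d=2$, and for $d=3$ there is no uniform consistency.

## 5. Proofs

### 5.1. Auxiliary results

#### 5.1.1. A Hahn decomposition with small boundary

For $A\subseteq\mathbb R^q$ and $\eta\ge0$, let $\partial_\eta A$ be the set of $y$ such that $y+[-\eta,\eta]^q$ meets both $A$ and its complement.

**Lemma 1.** *Let $Q\subset\mathbb R^d$ be an axis-parallel cube, let $w\in V$ and $u,\bar u\in V^q$, and define*
$$
\nu(E)=\int_Q\big(1_E(u(x))-1_E(\bar u(x))\big)\,w(x)\,dx .
$$
*There is a Borel set $A$ with $\|\nu\|=2\nu(A)$ such that*
$$
\lambda(W\cap\partial_\eta A)\lesssim\eta\,s^{q-1}
$$
*for every $\eta\ge0$ and every axis-parallel cube $W\subset\mathbb R^q$ of side $s$. The constant does not depend on $Q,w,u,\bar u$.*

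*Proof.* We use three published facts.

- The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal (van den Dries, Macintyre and Marker (1994)).
- If the fibres of a semialgebraic family have finite volume, this volume is a polynomial in globally subanalytic functions of the parameter and their logarithms (Comte, Lion and Rolin (2000)). It is therefore definable in $\mathbb R_{\mathrm{an},\exp}$.
- In an o-minimal structure on $\mathbb R$, definable sets are Borel, and the members of a definable family have a uniformly bounded number of connected components (van den Dries (1998), Chapter 3).

Let $t$ collect the center and side of $Q$ and the coefficients of $w,u,\bar u$. Let $B(y,\rho)$ denote a closed Euclidean ball. Then $\nu_t(B(y,\rho))$ is a signed sum of the volumes of four bounded sets of the form
$$
\{(x,v):x\in Q,\ u(x)\in B(y,\rho),\ 0<v<\pm w(x)\},
$$
two of them with $\bar u$ in place of $u$. Hence it is a definable function of $(t,y,\rho)$, and
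$$
A_t=\{y:\ \nu_t(B(y,\rho))>0\text{ for all sufficiently small }\rho>0\}
$$
is a definable family. By the Besicovitch differentiation theorem, $\nu_t(B(y,\rho))/|\nu_t|(B(y,\rho))$ tends to $d\nu_t/d|\nu_t|(y)\in\{-1,1\}$ for $|\nu_t|$-almost every $y$. So $A=A_t$ is the positive set of a Hahn decomposition. Since $\nu(\mathbb R^q)=0$, we get $\|\nu\|=2\nu(A)$.

Put $A^{(0)}=A$ and $A^{(i)}=A^{(i-1)}+[-\eta,\eta]e_i$, where $e_i$ is the $i$th unit vector. The intersections of these sets with axis-parallel lines form definable families, so each consists of a bounded number of intervals. Thus $A^{(i)}\setminus A^{(i-1)}$ meets each line parallel to $e_i$ in a set of length $\lesssim\eta$. By Fubini's theorem, $\lambda(W\cap(A^{(q)}\setminus A))\lesssim\eta s^{q-1}$. The same holds for the complement $A^c$. Finally, $\partial_\eta A$ is the union of $A^{(q)}\setminus A$ and $(A^c)^{(q)}\setminus A^c$. ∎

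#### 5.1.2. The error of the fit on the trusted set

**Lemma 2.** *Let $G$ be the trusted set of an $(l,R)$-fit $\hat f$.*

*a) Let $X_1,\dots,X_n,X$ be independent with density $p$, let $H$ be a Borel set, and let the fit use those $X_i$ which lie in $H$. Then*
$$
\mathbf P\{X\in H\setminus G\}\le DR2^{ld}/(n+1).
$$

*b) Fix the design. Suppose $y_z=f(z)+b_z+\sigma\xi_z$, where $\|f\|_{C^k}\le\alpha$, $|b_z|\le\eta$, and the errors of different observations are independent and standard normal. Then for each $B\in\mathcal D_l$,*
$$
\mathbf E\sup_{B\cap G}|\hat f-f|\lesssim\alpha2^{-lk}+\eta+\sigma/\sqrt R .
$$

Here and below a supremum over the empty set is zero.

*Proof.* a) We use the leave-one-out argument familiar from sample compression. Run the selection on those of $X_1,\dots,X_n,X$ which lie in $H$. Mark such a point if it is selected, or if its cube contains at most $RD$ of these points. At most $DR2^{ld}$ points are marked.

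Suppose $X\in H$ is not marked. Then deleting $X$ does not change the sets selected in its cube, and by (2.1) and maximality $X\in G$. The assertion follows by exchangeability.

b) We may assume that $B$ contains trusted points. Taylor's theorem gives an element of $V^q$ within $\lesssim\alpha2^{-lk}$ of $f$ on the closure of $B$. The fit reproduces this polynomial, and at a trusted point the weights in (2.2) have absolute sum at most $D$. This accounts for the first two terms.

It remains to bound $\Xi\in V^q$, the fit of the errors $\sigma\xi_z$. Interpolating $\Xi$ on $S_R$ gives
$$
\sup_{B\cap G}|\Xi|\le\sum_{z\in S_R}|\Xi(z)|.
$$
The points of $S_R$ were available at every step of the selection. So by (2.1), at each $z\in S_R$ all $RD$ weights in (2.2) are at most $1/R$ in absolute value. Hence $\mathbf E|\Xi(z)|\le q\sigma\sqrt{D/R}$. ∎

Apply Lemma 2 to $\hat m_1$. Then, conditionally on the simulation data, apply it to $\hat m_2$ with $H=G_1$, $f=m^*-m$ and $b_z=m(z)-\hat m_1(z)$. The set $G=G_1\cap G_2$ depends only on the design. For $X$ independent of the data and every $Q\in\mathcal D_j$ we obtain
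$$
\mathbf P\{X\notin G\}\le\frac{D2^{jd}}L+\frac{DR2^{ld}}n, \tag{5.1}
$$
$$
\mathbf E\sup_{Q\cap G}|\hat m-m^*|\lesssim2^{-jk}+\alpha2^{-lk}+\frac\sigma{\sqrt R}. \tag{5.2}
$$
If step 2 is omitted, we take $G=G_1$. Then the second term in (5.1) disappears and the bound in (5.2) becomes $2^{-jk}+\alpha$. In the chosen design $G=I$, and the design is feasible if both fractions in (5.1) are at most one.

#### 5.1.3. A smooth staircase

Fix $\varepsilon=1/(240d)$. For $J\ge1$ put $\Lambda=2^{J\kappa}$ and
$$
\mathcal C=\Big\{\sum_{i=0}^{J-1}a_i2^{i\kappa}:a_i\in\{0,1\}\Big\}.
$$
By binary expansion, each integer in $\{0,\dots,\Lambda-1\}$ has exactly one representation
$$
\sum_{i=1}^\kappa2^{i-1}z_i,\qquad z_1,\dots,z_\kappa\in\mathcal C. \tag{5.3}
$$
Let $\gamma=1/\kappa-1/k$, $\langle y\rangle=(1+y^2)^{1/2}$ and $Z=\int_{-2\Lambda}^{2\Lambda}\langle y\rangle^{-1-\gamma}dy$. Then $Z\ge1$, and
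$$
Z\asymp1\ \ (k>\kappa),\qquad Z\asymp J\ \ (k=\kappa),\qquad Z\asymp2^{J(\kappa-k)/k}\ \ (k<\kappa).
$$
In all three cases $\Lambda\lesssim(2^JZ)^k$.

**Lemma 3.** *There is a smooth function $\varphi$ on $[0,1]$ with the following properties.*

*a) $\|\varphi\|_{C^k}\lesssim(2^JZ)^k$ and $\varphi'\gtrsim2^J$.*

*b) $\lambda\{t:\operatorname{dist}(\varphi(t),\mathcal C)>2^{-\kappa-4}\}\le2\varepsilon$.*

*c) Put $F(t)=\sum_{i=1}^\kappa2^{i-1}\varphi(t_i)$, and let $U$ be uniform on $[0,1]^\kappa$. If $\zeta$ is a $C^1$ function with $|\zeta|\le1$ and $|\partial\zeta/\partial t_1|\le\varphi'(t_1)/2$, then $F(U)+\zeta(U)$ has a density $\lesssim1/\Lambda$.*

*Proof.* Let $\omega_0$ be a centered Cauchy density with mass $1-\varepsilon$ on $[-2^{-\kappa-4},2^{-\kappa-4}]$. Define
$$
\omega(y)=\omega_0(y)+\varepsilon Z^{-1}\langle y\rangle^{-1-\gamma},\qquad v(y)=\frac1{A2^J}\sum_{z\in\mathcal C}\omega(y-z)\quad(-\Lambda\le y\le2\Lambda).
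$$
Put $v=0$ elsewhere, and choose $A$ so that $v$ is a density. Then $1-\varepsilon\le A\le1+\varepsilon$. Let $\varphi$ be the quantile function of $v$. Part b) follows from $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$.

Let $\bar\omega=\omega\,1_{[-2\Lambda-1,2\Lambda+1]}$. This function is decreasing in $|y|$, and its maximum and integral are $\lesssim1$. Also $\omega(y+s)\lesssim\omega(y)$ for $|s|\le1$. Hence for all real $y$,
$$
\sum_{z\in\mathbb Z}\bar\omega(y-z)\lesssim1,\qquad\sup_{|s|\le1}v(y+s)\lesssim2^{-J}\sum_{z\in\mathcal C}\bar\omega(y-z). \tag{5.4}
$$
In particular $v\lesssim2^{-J}$, so $\varphi'=1/v(\varphi)\gtrsim2^J$.

Next let $y\in[-\Lambda,2\Lambda]$ and $\rho=1+\operatorname{dist}(y,\mathcal C)\le3\Lambda$. Let $s\le J$ be the largest integer with $2^{s\kappa}\le\rho$, so that $2^s\ge\rho^{1/\kappa}/3$. Varying the lowest $s$ digits $a_i$ of a nearest point of $\mathcal C$ gives $2^s$ points of $\mathcal C$ within $2\rho$ of $y$. Therefore
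$$
v(y)\gtrsim(2^JZ)^{-1}\rho^{1/\kappa-1-\gamma}=(2^JZ)^{-1}\rho^{1/k-1}.
$$
Since $|\omega^{(i)}|\lesssim\langle\cdot\rangle^{-i}\omega$, we also have $|v^{(i)}(y)|\lesssim\rho^{-i}v(y)$ for $i\le k$. By induction, $\varphi^{(i)}$ is a linear combination of products $v^{-i}\prod_r(v^{(i_r)}/v)$ with $\sum_ri_r=i-1$, evaluated at $y=\varphi(t)$. Thus for $1\le i\le k$,
$$
|\varphi^{(i)}(t)|\lesssim v(y)^{-i}\rho^{1-i}\lesssim(2^JZ)^i\rho^{1-i/k}\lesssim(2^JZ)^k .
$$
Together with $|\varphi|\le2\Lambda$, this proves a).

For c), the variables $T_i=\varphi(U_i)$ are independent with density $v$. Given $U_2,\dots,U_\kappa$, the variable $T_1+\zeta(U)$ is a function of $T_1$ which has derivative at least $1/2$ and differs from $T_1$ by at most one. Its conditional density at $y$ is therefore at most $2\sup_{|s|\le1}v(y+s)$. Apply the second bound in (5.4) to this density and to those of $T_2,\dots,T_\kappa$. By (5.3), the density of $F(U)+\zeta(U)$ at $y$ is
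$$
\lesssim\frac1\Lambda\int\sum_{z=0}^{\Lambda-1}\bar\omega\Big(y-z-\sum_{i=2}^\kappa2^{i-1}s_i\Big)\prod_{i=2}^\kappa\bar\omega(s_i)\,ds_i .
$$
By the first bound in (5.4), this is $\lesssim1/\Lambda$. ∎

### 5.2. A general result on piecewise polynomial surrogates

**Theorem 4.** *Under the assumptions of Theorem 3, for every $j\ge0$, every $u\in\mathcal P_j$ and every Borel set $G\subseteq I$,*
$$
\|\mathbf P_{u(X)}-\mathbf P_{f(X)}\|\lesssim\mathbf P\{X\notin G\}+M2^{-j(k-\kappa)}+M2^{-j(q-1)}\sum_{Q\in\mathcal D_j}\sup_{Q\cap G}|u-f|.
$$

Nothing is assumed about the law of $u(X)$.

*Proof.* *In the first step* we compare two maps $u,\bar u\in\mathcal P_j$. Put
$$
\eta_Q=\sup_{Q\cap G}\max\{|u-f|,|\bar u-f|\}.
$$
For $Q\in\mathcal D_j$, Taylor's theorem gives $w_Q\in V$ with $|p-w_Q|\lesssim M2^{-jk}$ on $Q$. Let $A_Q$ be the set from Lemma 1 for $Q,w_Q,u,\bar u$. Let $\Gamma_Q$ be the set of $x\in Q$ for which exactly one of $u(x),\bar u(x)$ lies in $A_Q$. The images of the measure $p1_Q\,dx$ under $u$ and $\bar u$ differ in norm by at most
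$$
2\int_Q|p-w_Q|+2\int_{\Gamma_Q}|w_Q|\le4\int_Q|p-w_Q|+2\,\mathbf P\{X\in\Gamma_Q\}.
$$
The set $f(Q)$ lies in a cube $W_Q$ of side $\lesssim2^{-j}$. If $x\in\Gamma_Q\cap G$, then $f(x)\in W_Q\cap\partial_{\eta_Q}A_Q$. Let $E$ be the union of the latter sets. Summing over $Q$ and using Lemma 1, we get
$$
\begin{aligned}
\|\mathbf P_{u(X)}-\mathbf P_{\bar u(X)}\|&\lesssim M2^{-jk}+\mathbf P\{X\notin G\}+\mathbf P\{f(X)\in E\},\\
\lambda(E)&\lesssim2^{-j(q-1)}\sum_Q\eta_Q .
\end{aligned} \tag{5.5}
$$
By assumption, $\mathbf P\{f(X)\in E\}\le M\lambda(E)$.

*In the second step* we pass to $f$. By Taylor's theorem there are $f_i\in\mathcal P_i$ converging uniformly to $f$ with
$$
\sum_{Q\in\mathcal D_i}\sup_Q|f_i-f|\lesssim2^{i(d-k)}. \tag{5.6}
$$
Apply (5.5) at level $i+1$ to $f_i$ and $f_{i+1}$, with $G=I$. Since $d-(q-1)=\kappa$,
$$
\|\mathbf P_{f_i(X)}-\mathbf P_{f_{i+1}(X)}\|\lesssim M2^{-i(k-\kappa)}.
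$$
These bounds are summable because $k>\kappa$. So the laws converge in total variation, necessarily to their weak limit $\mathbf P_{f(X)}$, and
$$
\|\mathbf P_{f_j(X)}-\mathbf P_{f(X)}\|\lesssim M2^{-j(k-\kappa)}.
$$
Now (5.5) with $\bar u=f_j$, together with (5.6), gives the assertion. ∎

*Proof of Theorem 3.* Equivalence of norms on $V$ and scaling give $\sup_Q|\Pi_jv|\lesssim2^{jd}\int_Q|v|$ for integrable $v$ and $Q\in\mathcal D_j$. Taking $v=\tilde f-f_j$ and using (5.6),
$$
\sum_Q\sup_Q|\Pi_j\tilde f-f|\lesssim2^{jd}\Big(\int_I|\tilde f-f|+2^{-jk}\Big).
$$
Theorem 4 with $G=I$ gives a).

In b) we may assume $0<\int|\tilde f-f|\le1$. Choose $j$ with $2^{-jk}\asymp\int|\tilde f-f|$, and use a) to compare both $\mathbf P_{f(X)}$ and $\mathbf P_{\tilde f(X)}$ with $\mathbf P_{\Pi_j\tilde f(X)}$. Part c) is b) for $\tilde f=f-z$. ∎

For $q=1$ the bound in Lemma 1 does not involve $s$, so the derivatives of $f$ enter only through (5.6). Suppose that $k>d$ and that the derivatives of order $k$ are bounded by $2$ in $L_2(I)$. The Sobolev and Poincaré inequalities give $f_i\in\mathcal P_i$ with
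$$
\sup_Q|f_i-f|\lesssim2^{-i(k-d/2)}\|\nabla^kf\|_{L_2(Q)}.
$$
The Cauchy–Schwarz inequality then yields (5.6). This is the version of Theorem 3 used in Corollary 1.

### 5.3. Proof of the upper bound in Theorem 1

Condition on $\hat m$, and let $\nu$ be the law of $T\hat m(X)$. Since $Tm^*=m^*$, truncation does not increase the distance to $\mathbf P_{m^*(X)}$. With $K_h=h^{-q}K(\cdot/h)$, the variable $\hat g(y)$ has mean $K_h*\nu(y)$ and variance at most $K_h*\nu(y)/(N(2h)^q)$. It vanishes outside $[-3,3]^q$. The Cauchy–Schwarz inequality bounds the integrated standard deviation by $(3^q/(Nh^q))^{1/2}$. Theorem 3 c) bounds $\int|K_h*g-g|$. Hence for $N\ge h^{-q-2}$,
$$
\mathbf E\Big\{\int|\hat g-g|\ \Big|\ \hat m\Big\}\lesssim\|\mathbf P_{\hat m(X)}-\mathbf P_{m^*(X)}\|+Mh^\theta . \tag{5.7}
$$

Put $h=c_0\Delta$ with $c_0=(2^{d+1}D)^{k/d}$. If $h>1$, the assertion follows from $\mathcal R\le2$. Otherwise take $N\ge h^{-q-2}$, and let $j\ge0$ be minimal with $2^{-jk}\le h$. If $h\ge\alpha$, omit step 2. If $h<\alpha$, let $l$ be minimal with $\alpha2^{-lk}\le h$, and put $R=\max\{1,\lceil\sigma^2/h^2\rceil\}$. Then $l\le j$.

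We always have $1/L\le\Delta^a$. If $h<\alpha$, then $\Delta<\alpha$, so also $1/n_\alpha\le\Delta^a$ and $\sigma^2/n_\alpha\le\Delta^{a+2}$. Each fraction occurring in (5.1) is therefore at most
$$
2^{d+1}D\,h^{-d/k}\Delta^a=\Delta^{a-d/k}.
$$
For the chosen design this equals one, so the design is feasible. For the random design it equals $\Delta^\theta$. In both cases the right side of (5.2) is $\lesssim\Delta$. Theorem 4, applied conditionally on the data, gives
$$
\mathbf E\|\mathbf P_{\hat m(X)}-\mathbf P_{m^*(X)}\|\lesssim\Delta^\theta+M2^{j\kappa}\Delta\lesssim M\Delta^\theta .
$$
Together with (5.7), this proves the upper bound. ∎

### 5.4. Proof of the lower bounds in Theorems 1 and 2

*In the first step we construct a family of models.* Write $x=(x',t)\in[0,1]^{q-1}\times[0,1]^\kappa$. For $J\ge1$ take $F$ from Lemma 3, and put
$$
\delta=c_3(2^JZ)^{-k},\qquad\mu=\delta\Lambda .
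$$
Choose $c_3\le1$ so small that $\|\delta F\|_{C^k}\le1/4$ and $\mu\le1$. Then
$$
\mu\asymp\delta^\theta\ \ (k>\kappa),\qquad\mu\asymp J^{-\kappa}\ \ (k=\kappa),\qquad\mu\asymp1\ \ (k<\kappa). \tag{5.8}
$$

Fix $C^\infty$ densities $p_0\le3$ and $p_1$, supported in $[0,1/2]$ and $[3/4,1]$ respectively. Fix a smooth $\Psi$ with $\|\Psi\|_{C^k}\le1/4$, $\Psi=0$ on $[0,1/2]$ and $\Psi'>0$ on $(1/2,1]$. Define
$$
p(x)=\mu p_0(t_1)+(1-\mu)p_1(t_1),\qquad m_0(x)=\big(x'/2,\ \delta F(t)+\Psi(t_1)\big).
$$

For a large constant $c_4$, let $b$ be the integer power of two with
$$
c_42^{-J}\alpha^{-1/k}\le b<2c_42^{-J}\alpha^{-1/k}.
$$
Assume $b\le1/2$, and let $\mathcal B$ consist of the dyadic cubes of side $b$ in $\{t_1\le1/2\}$. Fix a smooth $\psi$ with $0\le\psi\le1$, supported in $(0,1)^d$ and equal to one on $[\varepsilon,1-\varepsilon]^d$. Let $\psi_B$ be its rescaled copy on $B$, and let $B^\circ$ be the corresponding copy of $[\varepsilon,1-\varepsilon]^d$. For $\tau\in\{0,1\}^{\mathcal B}$ put
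$$
m_\tau=m_0+\delta\zeta_\tau e_q,\qquad\zeta_\tau=\frac14\sum_B\tau_B\psi_B .
$$

We have $\|m_0\|_{C^k}\le1/2$, $\|m_\tau-m_0\|_{C^k}\lesssim\delta b^{-k}\le\alpha c_4^{-k}$ and $|\partial\zeta_\tau/\partial t_1|\lesssim2^J/c_4$. So for large $c_4$ we have $\|m_\tau-m_0\|_{C^k}\le\alpha/2$, and Lemma 3 c) applies to $\zeta_\tau(x',\cdot)$ for each $x'$.

The first mixture component of $p$ therefore contributes $\lesssim\mu/(\delta\Lambda)=1$ to the density of $m_\tau(X)$. On the support of the second component, the last coordinate of $m_\tau$ has $t_1$-derivative at least $\min_{[3/4,1]}\Psi'$, so this contribution is also $\lesssim1$. Thus $(p,m_0,m_\tau)$ satisfies (A1)–(A3) if $M_0$ is large.

*In the second step we show that the output distribution encodes $\tau$.* Let
$$
W_B=\{x\in B^\circ:\operatorname{dist}(\varphi(t_i),\mathcal C)\le2^{-\kappa-4}\text{ for all }i\},\qquad w_B=\mathbf P\{X\in W_B\}.
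$$
By Lemma 3 b), these sets cover $\{t_1\le1/2\}$ up to Lebesgue measure $2d\varepsilon+2\kappa\varepsilon\le1/60$. Hence
$$
w_B\le3\mu b^d,\qquad\tfrac{19}{20}\mu\le\sum_Bw_B\le\mu . \tag{5.9}
$$

We claim that the compact sets
$$
E_{B,s}=m_0(W_B)+s\delta e_q/4,\qquad B\in\mathcal B,\ s\in\{0,1\},
$$
are pairwise disjoint. Suppose that $x\in W_B$ and $\tilde x\in W_{\tilde B}$ give a common point of $E_{B,s}$ and $E_{\tilde B,\tilde s}$. Then $x'=\tilde x'$ and $F(t)+s/4=F(\tilde t)+\tilde s/4$.

Each of $F(t)$ and $F(\tilde t)$ is within $1/16$ of the integer (5.3) formed from the nearest points of $\mathcal C$. So these integers agree and $s=\tilde s$. By uniqueness in (5.3), $\varphi(t_i)$ and $\varphi(\tilde t_i)$ are close to the same point of $\mathcal C$ for every $i$. Since $\varphi'\gtrsim2^J$, we get $|x-\tilde x|\lesssim2^{-J}$. For large $c_4$ this is less than $2\varepsilon b$, which forces $B=\tilde B$ and proves the claim.

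Consequently
$$
\mathbf P_{m_\tau(X)}=\nu+\sum_B\nu_{B,\tau_B}+\nu'_\tau . \tag{5.10}
$$
Here $\nu$ comes from the second mixture component and does not depend on $\tau$. The measure $\nu_{B,s}$ has mass $w_B$ and is concentrated on $E_{B,s}$. The remainder satisfies $\|\nu_\tau'\|\le\mu/20$.

*In the third step we apply Assouad's method* (cf. Tsybakov (2009), Section 2.7). Let $m=m_0$ and $m^*=m_\tau$. The simulation data then carry no information on $\tau$.

Given any estimate $\hat g$, let $\hat\tau_B$ be a value of $s$ for which $\nu_{B,s}$ is closest to the restriction of $\hat g\,dy-\nu$ to $E_{B,0}\cup E_{B,1}$. Since $\|\nu_{B,0}-\nu_{B,1}\|=2w_B$, (5.10) gives
$$
\int|\hat g-g|\ge\sum_Bw_B1_{\{\hat\tau_B\ne\tau_B\}}-\frac\mu{20}. \tag{5.11}
$$

Let $n_B$ be the number of real experiments in $B$. Put $\chi=\min\{1,\delta^2/\sigma^2\}$, with $\chi=1$ if $\sigma=0$. Let $\tau'$ differ from $\tau$ only at $B$. The laws $\mathbf P_\tau$ and $\mathbf P_{\tau'}$ of the data agree on the event $\{n_B=0\}$. For $\sigma>0$, the chain rule bounds their Kullback–Leibler divergence by $\delta^2\mathbf E_\tau n_B/(32\sigma^2)$. Both statements hold for sequential designs. The inequalities of Markov and Pinsker give
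$$
\tfrac12\|\mathbf P_\tau-\mathbf P_{\tau'}\|\le(\chi\,\mathbf E_\tau n_B)^{1/2}.
$$

Let $\bar n_B$ be the average of $\mathbf E_\tau n_B$ over $\tau$. By Jensen's inequality, the average of $\mathbf P_\tau\{\hat\tau_B\neq\tau_B\}$ is at least $(1-\sqrt{\chi\bar n_B})/2$. Also $\sum_B\bar n_B\le n'$, where $n'=\mu n$ for the random design and $n'=n$ for the chosen design. By (5.9) and the Cauchy–Schwarz inequality,
$$
\sum_Bw_B\sqrt{\chi\bar n_B}\le\mu\sqrt{3b^d\chi n'}.
$$
Inserting this in (5.11), we conclude that
$$
b\le\tfrac12\ \text{ and }\ 12\,b^d\chi n'\le1\qquad\Longrightarrow\qquad\mathcal R\ge\tfrac12\big(\tfrac{19}{20}-\tfrac12\big)\mu-\tfrac{\mu}{20}\ge\tfrac\mu6 . \tag{5.12}
$$

*In the fourth step we choose $J$.* Let $k>\kappa$. Then $\delta\asymp2^{-Jk}$, $b\asymp(\delta/\alpha)^{1/k}$ and $b^dn'\asymp n_\alpha\delta^a$. So the conditions in (5.12) hold as soon as
$$
\delta\le c_5\min\Big\{\alpha,\max\big\{n_\alpha^{-1/a},(\sigma^2/n_\alpha)^{1/(a+2)}\big\}\Big\}
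$$
with $c_5$ small. For the smallest such $J$, $\delta$ is of the order of this minimum, and $\mathcal R\gtrsim\delta^\theta$ by (5.8).

To obtain the term involving $L$, repeat the construction with $1$ in place of $\alpha$ in the definition of $b$, and take $m=m^*=m_\tau$. This satisfies (A2) for every $\alpha$. Now count all $n+L\le2L$ experiments in $n_B$, and use $\chi=1$. The same argument gives $\mathcal R\gtrsim L^{-\theta/a}$. This completes the proof of Theorem 1.

Let $k\le\kappa$, and let $J$ be minimal with $2^{Jd}\ge12(4c_4)^dn_\alpha$. Then $b^dn\le2^{-d}/12$, so (5.12) applies. Also $J\lesssim\log(2n_\alpha)$. Now (5.8) gives both lower bounds in Theorem 2.

Finally, we may take $p=1$ and $\Psi=0$, and let $\mathcal B$ consist of all dyadic cubes of side $b$ in $I$. The output densities are then $\lesssim1/(\delta\Lambda)$, and (5.9)–(5.12) hold with $1$ in place of $\mu$, provided $M$ exceeds this density bound. For $k<\kappa$ the bound is a constant, which proves the last sentence of Theorem 2 a).

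For $k>\kappa$, compare $\tau\equiv0$ with $\tau\equiv1$ in (5.10). The laws are at distance at least $\mu$ in the original construction, and at least one in the uniform version. These are the examples of Remark 2. ∎

### 5.5. Proof of consistency in Theorem 2 b)

Let $k=\kappa\ge2$, so that $d>q$. We use the theorem of Bates (1993): if a map from an open subset of $\mathbb R^d$ to $\mathbb R^q$ has locally Lipschitz derivatives of order $d-q$, then its critical values form a null set.

Let $\mathcal K_p$ be the set of $f$ with $\|f\|_{C^k}\le2$ such that the image of $p\,dx$ under $f$ has a density at most $M$. Put
$$
\varrho_p(f,\tilde f)=\int\min\{1,|f-\tilde f|\}\,p\,dx .
$$
Let $p_i$ satisfy (A1), and let $f_i,\tilde f_i\in\mathcal K_{p_i}$ with $\varrho_{p_i}(f_i,\tilde f_i)\to0$. We claim that the total variation distance between the images of $p_i\,dx$ under $f_i$ and $\tilde f_i$ tends to zero.

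By the Arzelà–Ascoli theorem, it suffices to treat the case where $p_i\to p$ uniformly and $f_i\to f$, $\tilde f_i\to\tilde f$ in $C^{k-1}$. Then $f=\tilde f$ almost everywhere for $p\,dx$, and both maps have Lipschitz derivatives of order $k-1$. By weak convergence their common image measure has a density at most $M$. Bates' theorem now shows that their critical points have $p$-measure zero.

Near an interior regular point of $f$, append $d-q$ suitable coordinates to $f$ and to $f_i$. This gives maps $\Phi_i\to\Phi$ in $C^1$ which are diffeomorphisms on every sufficiently small ball $O$ around the point, for large $i$. The change of variables formula and Scheffé's lemma show that the images of $p1_O\,dx$ under $\Phi_i$ converge in total variation to the image under $\Phi$. By projection, the same holds for $f_i$ and $f$.

By Vitali's covering theorem, finitely many disjoint balls of this kind carry all but an arbitrarily small part of the mass of $p$. Since also $p_i\to p$ in $L_1$, the image of $p_i\,dx$ under $f_i$ converges in total variation to the image of $p\,dx$ under $f$. The same argument applies to $\tilde f_i$, and the claim follows.

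Now take $\hat m$ from Section 2 with $j=l\to\infty$, $R\to\infty$ and $R2^{jd}/n\to0$. Inequalities (5.1) and (5.2) hold for every $k$, so $\mathbf E\varrho_p(\hat m,m^*)\to0$ uniformly over (A1)–(A3). From a countable dense subset of $\mathcal K_p$, choose $\tilde m$ minimizing $\varrho_p(\cdot,\hat m)$ up to $1/n$. Since $m^*\in\mathcal K_p$,
$$
\varrho_p(\tilde m,m^*)\le2\varrho_p(\hat m,m^*)+1/n .
$$
By the claim, the density of $\tilde m(X)$ converges to $g$ in $L_1$ in probability, uniformly over (A1)–(A3). The $L_1$ error is at most two, so $\mathcal R\to0$. ∎

## References

Basu, S., Guo, S., Zhang, R., and Zorin-Kranich, P. (2021). A stationary set method for estimating oscillatory integrals. arXiv:2103.08844.

Bates, S. M. (1993). Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the American Mathematical Society*, **117**, pp. 279–283.

Bott, A. K., Felber, T., and Kohler, M. (2015). Estimation of a density in a simulation model. *Journal of Nonparametric Statistics*, **27**, pp. 271–285.

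Comte, G., Lion, J.-M., and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, **44**, pp. 884–888.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **62**, pp. 475–483.

Devroye, L., Felber, T., and Kohler, M. (2013). Estimation of a density using real and artificial data. *IEEE Transactions on Information Theory*, **59**, pp. 1917–1928.

Ditkowski, A., Fibich, G., and Sagiv, A. (2020). Density estimation in uncertainty propagation problems using a surrogate model. *SIAM/ASA Journal on Uncertainty Quantification*, **8**, pp. 261–300.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.

van den Dries, L., Macintyre, A., and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, **140**, pp. 183–205.

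Grinberg, E. L. (1985). On the smoothness hypothesis in Sard's theorem. *American Mathematical Monthly*, **92**, pp. 733–734.

Kohler, M., and Krzyżak, A. (2021). Estimation of a density using an improved surrogate model. *Electronic Journal of Statistics*, **15**, pp. 650–690.

Kosov, E., and Zhukova, A. (2026a). Estimates of the total variation distance between laws of Sobolev mappings on Gaussian spaces. arXiv:2607.25645.

Kosov, E., and Zhukova, A. (2026b). Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.

Sard, A. (1942). The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society*, **48**, pp. 883–890.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Mathematical Journal*, **1**, pp. 514–517.

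Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, **264**, pp. 495–515.
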